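# MINIMAX NONLINEAR ESTIMATION IN A WHITE NOISE PROBLEM

Claude

*Autonomous unpublished manuscript*

We study estimation of $f(0)$ under squared error in the white noise model, when the $m$th derivative of $f$ is bounded for some positive integer $m$ and all estimators are allowed. On a bounded interval the minimax estimator is unique, and it uses every part of the data. Nevertheless, on a fixed interval around 0 and at noise level $n^{-1/2}$, the minimax risk is a constant multiple of $n^{-2m/(2m+1)}$ plus a positive remainder that decays faster than every power of $n$. For $|f''|\le1$ the constant lies between 0.368 and 0.420, while the linear minimax constant is 0.432. The upper bound comes from a clipped Epanechnikov estimator.

*Key words and phrases.* White noise model, minimax risk, nonlinear estimation, least favorable prior, Epanechnikov kernel.

## 1. Introduction

Let a process $Y$ be observed on a set $D\subset\mathbb R$, where

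$$dY(t)=f(t)\,dt+\sigma\,dB(t)$$

and $B$ is Brownian motion. For a positive integer $m$, write $|f^{(m)}|\le M$ to mean that $f^{(m-1)}$ is Lipschitz with constant $M$, and put

$$\mathscr F=\{f\in L_2(\mathbb R):|f^{(m)}|\le M\}.$$

Our subject is the minimax risk

$$R(D;M,\sigma)=\inf_\delta\sup_{f\in\mathscr F}E_f\big(\delta-f(0)\big)^2,\tag{1}$$

where $\delta$ ranges over all estimators.

The version of (1) in which $\delta$ must be linear is well understood. Ibragimov and Khas'minskii (1984) reduced it to an extremal problem, which Zhao (1997) solved for $m=2$ and $D=\mathbb R$. Her kernel has bounded support and maximum risk $0.4319M^{2/5}\sigma^{8/5}$. She deduced that the Epanechnikov kernel is 99% efficient among linear estimators, confirming a conjecture of Sacks and Ylvisaker (1981). Later work on linear estimators includes Leonov (1999), Gao (2018), Imbens and Wager (2019) and Armstrong and Kolesár (2020).

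Much less is known about (1) itself. Sacks and Strawderman (1982) showed that linear minimax estimators can be improved in problems of this kind. Donoho and Liu (1991) showed that the gain is at most a factor 1.25, and Brown and Low (1991) gave lower bounds from the information inequality. On the whole line, renormalization [Donoho and Low (1992), Low (1992)] gives

$$R(\mathbb R;M,\sigma)=C_mM^{2/(2m+1)}\sigma^{4m/(2m+1)}$$

for some constant $C_m$. Zhao's value and the factor 1.25 place $C_2$ between 0.345 and 0.432.

We ask what becomes of Zhao's two conclusions when linearity is dropped.

The first conclusion is locality. Because her kernel has bounded support, the linear minimax risk on a fixed interval around 0 obeys the power law exactly once $\sigma$ is small. For (1) this fails. On a bounded interval the minimax estimator is unique (Theorem 1), and discarding any subinterval strictly increases the minimax risk (Theorem 2). Our main result, Theorem 3, is that locality nevertheless holds beyond all orders: on a fixed interval around 0, with $\sigma^2=1/n$, the excess over the power law is eventually below $\exp(-n^\gamma)$ for some $\gamma>0$. We know of no earlier bound on this excess. The least favorable prior is not known, so the proof must work for every prior. It rests on a dimension-free inequality for Gaussian observations (Lemma 1).

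The second conclusion is the figure of 99%. In Theorems 5 and 6 we prove $0.368\le C_2\le0.420$. Thus, for $m=2$, the Epanechnikov kernel is between 84% and 96.3% efficient among all estimators, and most of its loss is due to linearity.

We do not find $C_m$ in closed form, and our upper and lower bounds on the excess are not of the same order. Uniqueness is proved for bounded $D$ only.

## 2. Main results

With $h=(\sigma/M)^{2/(2m+1)}$, the substitution $f(t)=Mh^mg(t/h)$ gives

$$R([-a,a];M,\sigma)=M^{2/(2m+1)}\sigma^{4m/(2m+1)}R([-a/h,a/h];1,1).\tag{2}$$

So we take $M=\sigma=1$ in this section. Write $R(D)$ for (1), and put $R_T=R([-T,T])$. Then $R_T$ is nonincreasing and $R_T\ge C_m=R(\mathbb R)$. The letter $K$ denotes positive constants that depend only on $m$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

Let $\mathscr P$ be the polynomials of degree less than $m$. Fix a smooth nonincreasing function $\omega$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $P\in\mathscr P$,

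$$\sup_t\Big|\frac{d^m}{dt^m}\big(P(t)\,\omega(t/N)\big)\Big|\to0\quad\text{as }N\to\infty.\tag{3}$$

Hence every function with $|f^{(m)}|\le1$ on a bounded interval extends to a member of $\mathscr F$. For bounded $D$ we may therefore ignore the condition $f\in L_2$.

Let $D$ be a bounded Borel set of positive measure, and let $I$ be a compact interval containing $D$ and 0. Define $k\in\mathscr P$ by $\int_DkP=P(0)$ for all $P\in\mathscr P$. Then

$$U=\int_Dk\,dY$$

is the value at 0 of the least squares polynomial. Its variance is $v=\int_Dk^2=k(0)$. Let $S$ denote the residuals, that is, the statistics $\int_Dw\,dY$ with $w$ orthogonal to $\mathscr P$ in $L_2(D)$. Let $\mathscr F^0$ be the set of functions on $I$ that satisfy $|f^{(m)}|\le1$ and are orthogonal to $\mathscr P$ in $L_2(D)$.

**THEOREM 1.** *Let $D$ be bounded and of positive measure. There is a prior $\pi$ on $\mathscr F^0$ such that*

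$$\delta_D=U+E_\pi\big(f(0)\mid S\big)$$

*is minimax. Every minimax estimator equals $\delta_D$ almost surely, and $R(D)$ is the supremum of the Bayes risks of proper priors.*

PROOF. (i) *Existence.* A member of $\mathscr F^0$ equals its Taylor remainder at 0 minus the projection of that remainder on $\mathscr P$. So $\mathscr F^0$ is compact in $C(I)$ by the Arzelà–Ascoli theorem.

Consider the reduced problem of estimating $f(0)$ from $S$ for $f\in\mathscr F^0$. The parameter space is compact, the action space may be taken compact, the loss is continuous and the laws are continuous in total variation. Under these conditions there are a least favorable prior $\pi$ and a minimax rule that is Bayes for $\pi$, and the Bayes risk equals the minimax risk $R^0$ [Wald (1950)]. All the laws are equivalent, so this rule is $d(S)=E_\pi(f(0)\mid S)$.

A general $f$ is $P+f^0$ with $P\in\mathscr P$ and $f^0\in\mathscr F^0$. Then $U\sim N(P(0),v)$ is independent of $S$, whose law depends only on $f^0$. Hence $\delta_D$ has maximum risk $v+R^0$.

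Now take the prior $f=Ak/v+f^0$, with $A\sim N(0,\tau^2)$ and $f^0\sim\pi$ independent. The data consist of $U$, $S$ and a vector $U_*$ of $m-1$ further polynomial coordinates, which are pure noise. These three are independent. The Bayes rule and the Bayes risk are

$$\delta^\tau=\frac{\tau^2}{v+\tau^2}U+d(S),\qquad v+R^0-\frac{v^2}{v+\tau^2}.$$

Letting $\tau\to\infty$ shows that $R(D)=v+R^0$ and that this is a limit of Bayes risks.

(ii) *Uniqueness.* We use the method of Blyth (1951). If $\delta$ is minimax, then $E(\delta-\delta^\tau)^2\le v^2/(v+\tau^2)$ under the same prior. Here $U\sim N(0,v+\tau^2)$, and the law of $(U_*,S)$ does not depend on $\tau$. Multiply by $\sqrt{2\pi(v+\tau^2)}$ and let $\tau\to\infty$. Fatou's lemma gives

$$\int E\big(\delta(u,U_*,S)-u-d(S)\big)^2du=0.\qquad\square$$

Next we show that no observation is superfluous. As in Sacks and Strawderman (1982), we correct an estimator when a contrast with bounded mean is very large.

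**THEOREM 2.** *Let $D\subset D'$ be bounded, with $D$ and $D'\setminus D$ of positive measure. Then $R(D')<R(D)$. Moreover, for $T\ge1$,*

$$R_T-R_{2T}\ge\exp(-KT^{2m+1}).$$

PROOF. Let $U'$ be the least squares statistic of $D'\setminus D$, with variance $v'$. Put

$$Z=U-U',\qquad s^2=v+v',\qquad\lambda=v/s^2.$$

Both $U$ and $U'$ have bounded bias, so $b=\sup_f|E_fZ|$ is finite. Since $S$ is independent of $Z$,

$$E_f\big(\delta_D-f(0)\mid Z\big)=E_f\delta_D-f(0)+\lambda(Z-E_fZ)=\lambda(Z-c_f),$$

where $|c_f|\le c:=b+\sqrt{R(D)}/\lambda$.

Let $\Delta=\operatorname{sign}(Z)(|Z|-c)_+$. Then $\Delta(Z-c_f)\ge\Delta^2$. So, for every $f$, the risk of $\delta_D-\lambda\Delta$ is below that of $\delta_D$ by at least

$$\lambda^2E_f\Delta^2\ge\lambda^2s^2P_f(|Z|\ge c+s)\ge\lambda^2s^2\bar\Phi(1+c/s)>0.$$

For $D=[-T,T]$ and $D'=[-2T,2T]$, scaling shows that $\lambda$, $Ts^2$ and $b/T^m$ do not depend on $T$. Also $R_T\le R_1$. Thus $c/s\le KT^{m+1/2}$, and the second assertion follows. $\square$

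In particular, no estimator that uses only a bounded window is minimax on the line. The price of using a window is, however, very small.

**THEOREM 3.** *Let $m$ be a positive integer and $0<\gamma<m/(m+2)$. For all sufficiently large $T$,*

$$R_T-C_m\le\exp(-T^\gamma).$$

The proof compares a window with a somewhat larger one. Lemmas 1 and 2 show that, under any prior, a slight reduction of the noise between the two windows can at most double what is learned there, up to a negligible error. Lemma 3 shows that the same reduction makes up for the absence of all data farther out. It follows that enlarging the window halves the excess risk. This last step is the hole-filling argument of elliptic regularity theory [Widman (1971)].

**LEMMA 1.** *Let $\Theta$ be a square integrable random variable. Let $X$ be a random element of a separable Hilbert space with $\|X\|\le\rho$, where $\rho\ge1$. Observe*

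$$V=X+W,\qquad V'=\sqrt\varepsilon\,X+W',$$

*where $W$ and $W'$ are standard white noises, independent of each other and of $(\Theta,X)$. If $\ell$ is a positive integer and $\varepsilon\le(8\rho\ell)^{-2}$, then*

$$E\big[E(\Theta\mid V,V')^2\big]\le2E\big[E(\Theta\mid V)^2\big]+2\cdot9^{-\ell}E\Theta^2.$$

PROOF. By martingale convergence it suffices to observe finitely many coordinates. So let the space be $\mathbb R^d$, with standard Gaussian measure $\nu$. Tensors carry the Euclidean norm.

(i) *An interpolation inequality.* Put

$$\mathcal L(y)=\exp\big(\langle X,y\rangle-\|X\|^2/2\big),\qquad p(y)=E\mathcal L(y),\qquad\xi_j(y)=\frac{E[\Theta X^{\otimes j}\mathcal L(y)]}{\sqrt{p(y)}}.$$

Then $p$ is the density of $V$ with respect to $\nu$. The norm $\alpha_j$ of $\xi_j$ in $L_2(\nu)$ satisfies

$$\alpha_j^2=E\big|E(\Theta X^{\otimes j}\mid V)\big|^2\le\rho^{2j}E\Theta^2.\tag{4}$$

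Let $\bar X(y)=\nabla\log p(y)=E(X\mid V=y)$, so that $\|\bar X\|\le\rho$. Differentiation gives

$$\nabla\xi_j=\xi_{j+1}-\tfrac12\,\xi_j\otimes\bar X.$$

These functions grow at most exponentially, so we may integrate by parts. The adjoint of $\nabla$ in $L_2(\nu)$ acts on the last index of a tensor by $\nabla^*\xi=\sum_i(y_i\xi^i-\partial_i\xi^i)$. It satisfies the standard identity

$$\int|\nabla^*\xi|^2d\nu=\int|\xi|^2d\nu+\int\sum_{i,k}\langle\partial_i\xi^k,\partial_k\xi^i\rangle\,d\nu.$$

Hence $\|\nabla^*\xi_j\|\le\|\xi_j\|+\|\nabla\xi_j\|\le\alpha_{j+1}+(1+\rho/2)\alpha_j$. For $j\ge1$ it follows that

$$\alpha_j^2=\int\Big\langle\xi_j,\nabla\xi_{j-1}+\tfrac12\,\xi_{j-1}\otimes\bar X\Big\rangle d\nu\le\alpha_{j-1}(\alpha_{j+1}+2\rho\alpha_j).\tag{5}$$

(ii) *Growth of the moments.* Put $\Lambda=(2\ell+3)\rho$ and $\alpha=\max(\alpha_0,3^{-\ell}\|\Theta\|_2)$. We claim that

$$\alpha_j\le\Lambda^j\alpha\quad\text{for all }j\ge0.\tag{6}$$

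Suppose that $j$ is the first index at which this fails. Then $j\ge1$ and $\alpha_j>\Lambda\alpha_{j-1}$. By (5), if $\alpha_i>0$ and $\alpha_i\ge\mu\alpha_{i-1}$ with $\mu>2\rho$, then $\alpha_{i+1}\ge(\mu-2\rho)\alpha_i$. So each of the next $\ell$ ratios is at least $3\rho$, and

$$\alpha_{j+\ell}\ge(3\rho)^\ell\alpha_j>\rho^{j+\ell}\|\Theta\|_2.$$

This contradicts (4).

(iii) *The second observation.* We use the moment expansion familiar from Gaussian mixtures; see, for example, Wu and Yang (2020). Write $\Pi$ for conditional expectation given $V$, and put $X_c=X-\bar X(V)$. Given $V$, observing $V'$ is equivalent to observing $\sqrt\varepsilon X_c+W'$. The likelihood is

$$\mathcal L'(y)=\exp\big(\sqrt\varepsilon\langle X_c,y\rangle-\varepsilon\|X_c\|^2/2\big).$$

Since $\Pi X_c=0$ and $\Pi\|X_c\|^2\le\rho^2$, Jensen's inequality gives $\Pi\mathcal L'\ge e^{-\varepsilon\rho^2/2}$. The likelihoods for two values $x,x'$ of $X_c$ have inner product $e^{\varepsilon\langle x,x'\rangle}$ in $L_2(\nu)$. Therefore

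$$\Pi\big[E(\Theta\mid V,V')^2\big]=\int\frac{[\Pi(\Theta\mathcal L')]^2}{\Pi\mathcal L'}\,d\nu\le e^{\varepsilon\rho^2/2}\sum_{j\ge0}\frac{\varepsilon^j}{j!}\big|\Pi(\Theta X_c^{\otimes j})\big|^2.$$

Expand $X_c^{\otimes j}$ into $2^j$ terms. By (6), the $L_2$ norm of $\Pi(\Theta X_c^{\otimes j})$ is at most

$$\sum_i\binom ji\rho^{j-i}\alpha_i\le(\rho+\Lambda)^j\alpha\le(6\rho\ell)^j\alpha.$$

Thus $E[E(\Theta\mid V,V')^2]\le\exp(37\varepsilon\rho^2\ell^2)\,\alpha^2\le2\alpha^2$. $\square$

We say that an observation with drift $\sqrt\varepsilon f$ and standard noise has *intensity* $\varepsilon$. By a rotation, two independent observations of intensities $\varepsilon_1$ and $\varepsilon_2$ are equivalent to one of intensity $\varepsilon_1+\varepsilon_2$ together with pure noise. So observations can be merged or split.

Fix $t\ge1$, positive integers $L$ and $\ell$, and $0<\varepsilon\le1/2$. Let $J=\{s:t<|s|\le t+L\}$. The *augmented experiment* consists of $Y$ on $[-t-L,t+L]$ and an independent observation $Y'$ of intensity $\varepsilon$ on $J$. For a given prior, let $r(t)$ and $r(t+L)$ be the Bayes risks based on $Y$ on $[-t,t]$ and on $[-t-L,t+L]$. Let $r^+$ be the Bayes risk in the augmented experiment.

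From now on $U$ is the least squares statistic of $[-1,1]$. Given $f$, the error $U-f(0)$ is normal with bounded mean and fixed variance.

**LEMMA 2.** *There is $c_0>0$, depending only on $m$, such that if $\varepsilon\le c_0/((L+\ell)\ell^2)$, then for every prior on $\{|f^{(m)}|\le1\}$,*

$$r(t)-r^+\le2\big(r(t)-r(t+L)\big)+Ke^{-\ell}.$$

PROOF. Let $\Theta$ be $f(0)$ minus its posterior mean given $Y$ on $[-t,t]$. It is also $f(0)-U$ minus its posterior mean, so $E\Theta^4\le K$. The differences $r(t)-r^+$ and $r(t)-r(t+L)$ are the values of $E[E(\Theta\mid\text{data})^2]$ with and without $Y'$.

Split $Y$ on $J$ into $Y_1$ and $Y_2$, each of intensity $1/2$. Let $\mathscr G$ be generated by $Y_1$ and by $Y$ on $[-t,t]$. From $Y_1$, fit a member of $\mathscr P$ by least squares on each of the $2L$ unit intervals of $J$. Call the fit $\hat f$, and put $X=(f-\hat f)/\sqrt2\in L_2(J)$.

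On each unit interval $f$ is within 1 of a member of $\mathscr P$, so $\|X\|^2\le L+\chi^2_{2mL}$. Hence

$$P(\|X\|>\rho)\le e^{-4\ell}\quad\text{for }\rho^2=K(L+\ell).$$

Given $\mathscr G$, the remaining data are equivalent to $X+W$ and $\sqrt{2\varepsilon}X+W'$. Replace $X$ by $X1\{\|X\|\le\rho\}$ in these two observations. If $c_0$ is small, Lemma 1 applies conditionally on $\mathscr G$. Taking expectations gives the asserted inequality for the modified data.

It remains to check that the modification changes each minimum mean squared error for $\Theta$ by at most $Ke^{-\ell}$. Let $\Theta^*$ be $\Theta$ truncated at $\pm e^\ell$. The fourth moment bound gives $\|\Theta-\Theta^*\|_2\le Ke^{-\ell}$. So, for any data, the minimum mean squared errors for $\Theta$ and $\Theta^*$ differ by at most $Ke^{-\ell}$. The original and modified data agree outside an event of probability at most $e^{-4\ell}$. The best predictor of $\Theta^*$ from either version is bounded by $e^\ell$, and applying it to the other version costs at most $4e^{2\ell}e^{-4\ell}$. $\square$

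**LEMMA 3.** *There is $K_0$, depending only on $m$, such that if*

$$L\ge K_0(\ell/\varepsilon)^{1/(2m+1)}\log(1/\varepsilon),$$

*then some randomized estimator in the augmented experiment has maximum risk at most $C_m+Ke^{-\ell}\log(1/\varepsilon)$.*

PROOF. We simulate an observation on the whole line of a function $\tilde f$ that equals $f$ on $[-t,t]$ and belongs to $\mathscr F$ with high probability. We describe the construction to the right of $t$; the left side is treated in the same way. In steps (i)–(iv), $s\ge0$ stands for the point $t+s$. Put $b=(\ell/\varepsilon)^{1/(2m+1)}$, and split $Y'$ into $Y'_1$ and $Y'_2$, each of intensity $\varepsilon/2$.

(i) *A pilot estimate.* Fix a smooth $w$, supported in $(0,1)$, with $\int wP=P(0)$ for all $P\in\mathscr P$. Let

$$g(s)=\sqrt{2/\varepsilon}\int b^{-1}w\big((x-s)/b\big)\,dY_1'(x).$$

For $j<m$, Taylor's formula bounds the bias of $g^{(j)}$ by $Kb^{m-j}$. The random part of $g^{(j)}(s)$ is $\sqrt{2/\ell}\,b^{m-j}\,\Xi_j(s/b)$, where $\Xi_j$ is a smooth stationary Gaussian process whose law depends only on $w$ and $j$. The supremum of $|\Xi_j|$ over a unit interval has a Gaussian tail. So there is a constant $A$ such that, on any given interval of length $b$,

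$$|(f-g)^{(j)}(s)|\le Ab^{m-j},\qquad0\le j<m,\tag{7}$$

except with probability at most $e^{-2\ell}$. The derivative bounds in (ii) and (iii) assume (7).

(ii) *A continuation with a small derivative.* We adapt the extension formula of Hestenes (1941). For small $\lambda>0$, let $c_1,\dots,c_m$ solve $\sum_ic_i(i\lambda)^j=1$ for $0\le j<m$. By Lagrange's formula, $|c_i|\le K\lambda^{1-m}$. Define

$$HF(s)=\sum_{i=1}^mc_iF(i\lambda s).$$

Let $P\in\mathscr P$ be the Taylor polynomial of $g$ at 0, put $F=f-P$, and set

$$f_1(s)=P(s)+\omega(\lambda s/b)\,HF(s).$$

The functions $HF$ and $F$ have the same derivatives of order less than $m$ at 0. So do $f_1$ and $f$. Also $|(HF)^{(m)}|\le K\lambda$. Together with (7) at $s=0$, this gives

$$|(HF)^{(j)}(s)|\le K\lambda(b/\lambda)^{m-j},\qquad0\le j\le m,\quad0\le s\le2b/\lambda.$$

By Leibniz's rule, $|f_1^{(m)}|\le K\lambda$. Fix $\lambda$, depending only on $m$, so that $|f_1^{(m)}|\le1/2$.

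(iii) *A continuation that does not amplify the noise.* Let $0<\eta\le1/2$ be chosen below, and define

$$\psi(x)=\big[1-\eta e^{x-2}(1-\omega(x))\big]\,\omega\big(x-\log(1/\eta)\big).$$

Then $0\le\psi\le1$, $\psi=1$ for $x\le1$, and $\psi=0$ for $x\ge x_0:=2+\log(1/\eta)$. For $x\le x_0$ and $1\le j\le m$ we have $|\psi^{(j)}(x)|\le K\eta e^x$ and $\eta e^{x-2}\le1-\psi(x)+\eta$. Hence $|\psi^{(j)}|\le K(1-\psi+\eta)$ everywhere.

Put $\chi(s)=\psi(as/b)$ with $0<a\le1$. Let $g_*$ solve $g_*^{(m)}=\chi g^{(m)}$ and agree with $g$ near 0. Set

$$f_2=\chi\,(f-g)+g_*.$$

Then $f_2=f$ near 0, and

$$f_2^{(m)}=\chi f^{(m)}+\sum_{j=1}^m\binom mj\chi^{(j)}(f-g)^{(m-j)}.$$

By (7), $|f_2^{(m)}|\le\chi+Ka(1-\chi+\eta)$. Fix $a$, depending only on $m$, so that $Ka\le1/2$. Then $|f_2^{(m)}|\le1+\eta/2$.

(iv) *Their mixture.* Let $\tilde f=\eta f_1+(1-\eta)f_2$. It joins $f$ at $s=0$ with $m-1$ continuous derivatives. If (7) holds on $[0,bx_0/a]$, then

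$$|\tilde f^{(m)}|\le\eta/2+(1-\eta)(1+\eta/2)\le1.$$

We can write $\tilde f=\Gamma f+q$, where $q$ is determined by the pilot and

$$\Gamma f(s)=\eta\,\omega(\lambda s/b)\,Hf(s)+(1-\eta)\chi(s)f(s).$$

The operator $\Gamma$ is not random, and its norm on $L_2$ is at most $1+K\eta$. Choose $\eta$ to be a small constant multiple of $\varepsilon$, so that

$$\|\Gamma\|^2\le1+\varepsilon/2.\tag{8}$$

Now $x_0\le K\log(1/\varepsilon)$. So, if $K_0$ is large, $\Gamma$ and the pilot use only the interval $[0,L]$. Moreover, for $s\ge L$, $\Gamma f$ vanishes and $q$ coincides with a member of $\mathscr P$. By (3) we may multiply $q$ by $\omega(s/N)$, with $N\ge L$ determined by the pilot, without violating the derivative bound. Then $\tilde f$ has bounded support.

Merge $Y$ and $Y'_2$ on $[0,L]$ into an observation of $f$ with noise covariance $(1+\varepsilon/2)^{-1}I$. Apply $\Gamma$ to it and add $q$. Then add independent Gaussian noise with covariance

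$$I-(1+\varepsilon/2)^{-1}\Gamma\Gamma^*,$$

which is nonnegative by (8). Given the pilot, the result is an observation of $\tilde f$ on $[0,\infty)$ in standard white noise.

(v) *The estimator.* Return to the original coordinate, and join the two simulated sides to $Y$ on $[-t,t]$. Given the pilots, we have an observation on $\mathbb R$ of a function $\tilde f\in L_2$ with $\tilde f(0)=f(0)$. By (i), $\tilde f\in\mathscr F$ outside an event of probability at most $Ke^{-2\ell}\log(1/\varepsilon)$. For each $f$, this event is determined by the pilots.

Apply to the simulated observation an estimator whose maximum risk on the line is at most $C_m+e^{-\ell}$. Project its value onto $[U-\ell,U+\ell]$. If $|U-f(0)|\le\ell$, the projection does not increase the error, and the error is at most $2\ell$. Otherwise the error is at most $2|U-f(0)|$. So the risk is at most

$$C_m+e^{-\ell}+K\ell^2e^{-2\ell}\log(1/\varepsilon)+4E_f\big[(U-f(0))^2;\ |U-f(0)|>\ell\big].$$

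The last term is at most $Ke^{-\ell}$. $\square$

PROOF OF THEOREM 3. Choose $\gamma<\gamma'<m/(m+2)$, and put

$$\ell=\lceil T^{\gamma'}\rceil,\qquad L=\lfloor(T-1)/\ell\rfloor,\qquad\varepsilon=\frac{c_0}{2T\ell^2}.$$

For large $T$, Lemma 2 applies. So does Lemma 3, because $1-\gamma'>(1+3\gamma')/(2m+1)$. A Bayes risk never exceeds a maximum risk. Hence, for every prior and every $t\ge1$,

$$2r(t+L)\le r(t)+r^++Ke^{-\ell}\le R_t+C_m+Ke^{-\ell}\log T.$$

Take the supremum over priors. By Theorem 1,

$$R_{t+L}-C_m\le\tfrac12(R_t-C_m)+Ke^{-\ell}\log T.$$

Apply this $\ell$ times, starting from $t=1$. Since $1+\ell L\le T$,

$$R_T-C_m\le2^{-\ell}R_1+Ke^{-\ell}\log T.$$

This is below $\exp(-T^\gamma)$ for large $T$. $\square$

The minimax estimators themselves are nearly local, on average under the least favorable prior. Write $\delta_T$ for $\delta_{[-T,T]}$.

**COROLLARY.** *Let $\gamma$ and $T$ be as in Theorem 3, and let $T'>T$. If $f$ is drawn from the prior $\pi$ of Theorem 1 for $[-T',T']$, then*

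$$E(\delta_{T'}-\delta_T)^2\le\exp(-T^\gamma).$$

PROOF. Subtract the least squares statistic of $[-T',T']$ from both estimators. Both differences are functions of the residuals of $[-T',T']$, so they are rules in the reduced problem. The one obtained from $\delta_{T'}$ is the posterior mean. The risk of the other exceeds the Bayes risk by at most $R_T-R_{T'}\le R_T-C_m$. Its average excess risk is the mean squared distance between the two rules. $\square$

## 3. The minimax risk

We now fix the interval and let the noise tend to zero.

**THEOREM 4.** *Fix a positive integer $m$, a bound $M>0$ and a bounded interval $D$ with 0 in its interior. Let $0<\gamma<m/((m+2)(2m+1))$. There is $c>0$ such that, for all sufficiently large $n$,*

$$e^{-cn}\le R(D;M,n^{-1/2})-C_mM^{2/(2m+1)}n^{-2m/(2m+1)}\le e^{-n^\gamma}.$$

PROOF. By monotonicity in $D$ it suffices to take $D=[-a,a]$. Use (2) with $T=a(M^2n)^{1/(2m+1)}$. The lower bound follows from Theorem 2 and $R_{2T}\ge C_m$. The upper bound follows from Theorem 3, applied with an exponent strictly between $(2m+1)\gamma$ and $m/(m+2)$. $\square$

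So the minimax risk has no second order term of any polynomial size. This is unlike the bounded normal mean, where the minimax risk has a second order term of size $n^{-2}$ [Bickel (1981)].

The lower bound of Donoho and Liu (1991) comes from a segment contained in $\mathscr F$. For $m=2$ we use a rectangle instead, in the spirit of Donoho, Liu and MacGibbon (1990). One of its sides is short and the other is long, because nonlinear rules gain least at these two extremes.

**THEOREM 5.** *We have $C_2\ge0.368$.*

PROOF. Let $M=\sigma=1$. Define

$$q(s)=\begin{cases}1-2s^2,&0\le s\le1/2,\\2(1-s)^2,&1/2\le s\le1,\\0,&s\ge1.\end{cases}$$

Then $|q''|\le4$, $\int_0^1q=1/2$ and $\int_0^1q^2=23/60$. With $L=105/23$, put

$$g_0(t)=q(|t|/2),\qquad g_2(t)=q\big((|t|-2)_+/L\big),\qquad g_1=g_0-\tfrac4{15}g_2.$$

We have $\|g_0\|^2=23/15$, $\langle g_0,g_2\rangle=2$ and $\|g_2\|^2=15/2$. Hence

$$\langle g_1,g_2\rangle=0,\qquad\|g_1\|=1,\qquad g_1(0)=11/15,\qquad g_2(0)=1.$$

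Let $f=\theta_1g_1+\theta_2g_2$ with $|\theta_1|\le1$ and $|\theta_2|\le4.94$. For $|t|<2$ we have $|f''|\le1$. For $|t|>2$ we have $|f''|\le(4/15+4.94)\cdot4/L^2<1$. So $f\in\mathscr F$.

Give $\theta_1$ and $\theta_2$ independent priors. By orthogonality they are independent under the posterior too, so their posterior variances add.

Take $\theta_1=\pm1$ with equal probabilities. Its Bayes risk is

$$e^{-1/2}\int\frac{\phi(x)}{\cosh x}\,dx>0.4495;$$

see Casella and Strawderman (1981). Give $\theta_2$ the density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$, with $a=4.94$. This density has Fisher information $\pi^2/a^2$. By the van Trees inequality [Gill and Levit (1995)], the Bayes risk for $\theta_2$ is at least $(15/2+\pi^2/a^2)^{-1}>0.1265$. Therefore

$$C_2\ge(11/15)^2\times0.4495+0.1265>0.368.\qquad\square$$

## 4. The relative efficiency of the Epanechnikov estimator

Let $m=2$. Consider the Epanechnikov estimator and the plain average over a wider window,

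$$\hat\theta_E=\frac3{4h}\int_{-h}^h\Big(1-\frac{t^2}{h^2}\Big)dY(t),\qquad\bar Y=\frac1{3h}\int_{-3h/2}^{3h/2}dY(t).$$

The maximum risk of $\hat\theta_E$ is $3\sigma^2/(5h)+M^2h^4/100$. Its minimum over $h$ is $0.4364M^{2/5}\sigma^{8/5}$, to four places.

We improve $\hat\theta_E$ by keeping it within two standard errors of $\bar Y$. The rule has the form of the limited translation estimators of Efron and Morris (1971).

**THEOREM 6.** *Let $m=2$ and $h=(9.6\,\sigma^2/M^2)^{1/5}$, and suppose that $D\supset[-3h/2,3h/2]$. The estimator*

$$\hat\theta=\operatorname{median}\big(\hat\theta_E,\ \bar Y-Mh^2/3,\ \bar Y+Mh^2/3\big)$$

*has maximum risk less than $0.42M^{2/5}\sigma^{8/5}$. In particular, $C_2<0.42$.*

PROOF. By scaling, take $h=\sigma=1$. Put $\kappa=\sqrt{4/15}$, so that $M=6\kappa$.

(i) *The risk.* We have $\operatorname{Var}\hat\theta_E=3/5$ and $\operatorname{Var}\bar Y=\operatorname{Cov}(\hat\theta_E,\bar Y)=1/3$. So $Z=(\bar Y-\hat\theta_E)/\kappa$ has variance 1 and is independent of $\bar Y$. Also $\hat\theta=\bar Y-\kappa Z^*$, where $Z^*$ is $Z$ truncated at $\pm2$. Define

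$$\zeta=E_fZ,\qquad\beta=\big(E_f\hat\theta_E-f(0)\big)/\kappa.$$

The risk is $1/3+\kappa^2E(Z^*-\zeta-\beta)^2$. Put

$$\Psi(x)=\phi(x)-x\bar\Phi(x),\qquad G(x,\beta)=\bar\Phi(x)+(x-2\beta)\Psi(x).$$

Integrating over the two tails of $Z$ gives

$$E(Z^*-\zeta-\beta)^2=1+\beta^2-G(2-\zeta,\beta)-G(2+\zeta,-\beta).$$

Replacing $f$ by $-f$ if necessary, assume $\beta\ge0$. We show in (ii) that $|\zeta|<2$, so $G(2+\zeta,-\beta)\ge0$. Hence the risk is at most

$$\tfrac35+\tfrac4{15}Q(\zeta,\beta),\qquad Q(\zeta,\beta)=\beta^2-G(2-\zeta,\beta).\tag{9}$$

Note that $Q$ is increasing in $\beta\ge0$.

(ii) *The possible values of $(\zeta,\beta)$.* For $t\ge0$ let

$$u(t)=\frac{f''(t)+f''(-t)}{2M},\qquad p_1(t)=\frac{(1-t)_+^3(3+t)}{16},\qquad p_2(t)=\frac{(3/2-t)_+^2}6.$$

Then $|u|\le1$, and Taylor's formula gives

$$\beta=12\int_0^{3/2}p_1u,\qquad\zeta=12\int_0^{3/2}(p_2-p_1)u.$$

On $[0,1]$, both $(1-t)/(3/2-t)$ and $(1-t)(3+t)$ decrease. So $p_1/p_2$ is nonincreasing on $[0,3/2)$, starting from $1/2$. In particular $0\le p_1\le p_2$, and

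$$\beta\le0.6,\qquad|\zeta|\le1.65.$$

The ratio $p_1/(p_2-p_1)$ is also nonincreasing, and it equals $8/67$ at $t=0.6$. So $\beta-8\zeta/67$ is largest for $u(t)=\operatorname{sign}(0.6-t)$. This choice gives $\beta=0.564672$ and $\zeta=0.713328$. Therefore $\beta\le0.4795+8\zeta/67$ for every $f$. Consequently

$$\beta\le0.45\ \text{ if }\zeta\le-1/4,\qquad\beta\le0.48+0.12\zeta\ \text{ if }\zeta\ge-1/4.$$

(iii) *The maximum.* We need the following values. The last column is rounded upward.

| $\zeta$ | $\beta$ | $\bar\Phi(2-\zeta)$ | $\Psi(2-\zeta)$ | $Q(\zeta,\beta)$ |
|---|---|---|---|---|
| −0.25 | 0.45 | 0.01222 | 0.00423 | 0.185 |
| 0 | 0.48 | 0.02275 | 0.00849 | 0.199 |
| 0.25 | 0.51 | 0.04006 | 0.01617 | 0.209 |
| 0.50 | 0.54 | 0.06681 | 0.02931 | 0.213 |
| 0.75 | 0.57 | 0.10565 | 0.05059 | 0.214 |
| 1 | 0.60 | 0.15866 | 0.08332 | 0.219 |
| 1.65 | 0.60 | 0.36317 | 0.24813 | 0.208 |

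If $\zeta\le-1/4$, then $G(2-\zeta,\beta)\ge0$ and $Q\le0.45^2<0.203$.

If $1\le\zeta\le1.65$, then $Q\le Q(\zeta,0.6)$. Since $\partial_xG=-2(x-\beta)\bar\Phi(x)$, the function $G(\cdot,0.6)$ first increases and then decreases. So $Q(\zeta,0.6)$ is largest at an endpoint, and $Q\le0.219$.

If $-1/4\le\zeta\le1$, it suffices to bound $Q$ along the line $\beta=0.48+0.12\zeta$. With $x=2-\zeta$,

$$Q=\big[\beta^2+2\beta\Psi(x)\big]-\big[\bar\Phi(x)+x\Psi(x)\big].$$

The first bracket is convex in $\zeta$, because $\beta$ and $\Psi(2-\zeta)$ are positive, increasing and convex. The second bracket has second derivative $2x\phi(x)-2\bar\Phi(x)<1/2$. The tabulated points on the line are $1/4$ apart. Between two of them, $Q$ therefore exceeds its linear interpolant by at most $\frac18\cdot\frac1{16}\cdot\frac12=\frac1{256}$.

In all cases $Q<0.223$. By (9), the risk is below $0.66$. Finally $M^{2/5}=9.6^{1/5}>1.572$, and $0.42\times1.572>0.66$. $\square$

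Theorems 5 and 6 give the efficiencies among all estimators, for $m=2$ on the line. The efficiency of Zhao's estimator is $C_2/0.4319$, which lies between 0.85 and 0.973. The efficiency of the best Epanechnikov estimator is $C_2/0.4364$, which lies between 0.84 and 0.963. By Theorem 4, the same bounds hold on any fixed interval around 0 once the noise is small enough. Replacing the Epanechnikov kernel by the best linear one lowers the maximum risk by 1%, while the clipped estimator lowers it by more than 3.7%.
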